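\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\nR}{\nabla\mathcal{R}}
\newcommand{\nL}{\nabla\mathcal{L}}
\newcommand{\baru}{\bar{u}}
\newcommand{\wnn}{w_{\mathrm{prod}}}
\newcommand{\lexp}{\ell_{\exp}}
\newcommand{\llog}{\ell_{\log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two quadratic forms explain alignment in deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, elementary proof of the theorems of Ji and Telgarsky on deep linear networks trained on linearly separable data: (i) the risk tends to $0$; (ii) the normalized weight matrices become rank one and align with their neighbors; (iii) for the exponential and logistic losses, the network converges in direction to the maximum margin predictor. Claim (i) follows from Cauchy--Schwarz, with no use of alignment. Claims (ii) and (iii) each follow because a quadratic form in the weights stays bounded above while the weights diverge. The same argument serves for gradient flow and, under the original smoothness and step size conditions, for gradient descent. It also proves (iii) for every separable data set, whereas the original statement needs generic data whose support vectors span the input space.
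\end{abstract}

\section{Introduction}

Deep linear networks are among the few nonconvex models in which the implicit bias of gradient descent is understood from initialization onward. On separable data, \citet{jt19} proved that training drives the risk to $0$, collapses each layer $W_k$ to rank one, and, for the logistic loss, turns the product $W_L\cdots W_1$ toward the maximum margin predictor $\baru$.

This paper proves those theorems again, from scratch, by three short steps.
\begin{itemize}
\item \textbf{Risk.} The weights $W$ of a gradient flow grow at most like $\sqrt t$, and so $\|W\|\,\|\nR(W)\|$ is small at arbitrarily late times. This quantity controls the gradient of the risk in the space of linear predictors, and a small gradient there forces a small risk.
\item \textbf{Alignment.} The quadratic form $\|W_k^\top x\|^2-\|W_{k+1}x\|^2$ is conserved for each $x$. Hence in any limit of the normalized weights, adjacent layers have the same rank, and the last layer has rank one.
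\item \textbf{Margin.} For each $\lambda>1$, the quadratic form
\[
\|W_1\|_F^2-\lambda\|W_1\baru\|^2
\]
is eventually nonincreasing, because the risk is a convex function of the linear predictor. Hence the rows of the normalized first layer become parallel to $\baru$.
\end{itemize}
No perturbation bounds for singular vectors are needed, and support vectors never appear. Since both potentials are quadratic, discretizing time changes them only by a summable error, and the gradient descent theorems come from the same proof.

Section~\ref{sec:related} compares this argument with earlier ones, and Section~\ref{sec:notation} fixes the setting. Sections~\ref{sec:gf} and~\ref{sec:gd} treat gradient flow and gradient descent, and Section~\ref{sec:future} lists some open directions. Complete proofs are in the two appendices.

\subsection{Related work}\label{sec:related}

\citet{soudry} showed that gradient descent on linear predictors finds the maximum margin direction, and \citet{gunasekar} extended this to linear networks under convergence hypotheses on the trajectory. \citet{jt19} removed those hypotheses. Their proof first shows that the weights leave every bounded set, then estimates the singular values and vectors of adjacent layers, and feeds these estimates back to obtain risk convergence. Their margin theorem uses a generic-position lemma of \citet{soudry}, a spanning condition on the support vectors, a gradient estimate for each of the two losses, and a threshold-crossing argument. These steps are then repeated with error terms for gradient descent. By comparison, the present paper obtains the risk first and independently, and replaces the rest by two quadratic forms.

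For gradient flow, the spanning condition is already known to be unnecessary. Building on \citet{lyu}, \citet[Section~4.2]{jt20} prove margin maximization once the risk is below $\ell(0)/n$. They derive it from general theorems on directional convergence and gradient alignment, using Kurdyka--{\L}ojasiewicz inequalities in o-minimal structures. That route also shows that each normalized layer has a limit, which is not part of the theorems of \citet{jt19} and is not claimed here. The derivations of \citet{yun} and \citet{vardi} take those general theorems as input. We have not seen the spanning condition removed for gradient descent.

Several ingredients below are borrowed. The fact that $\liminf\|W\|\,\|\nR(W)\|=0$ along gradient flow appears, with the same proof, in \citet{kranz}; this product is the quantity in the compactness condition of \citet{cerami}. The conservation law is due to \citet{arora} and \citet{du}. \citet{jt19} note that exact balance forces rank one, and they control discretization by summing squared steps, as we do. Rescaling divergent weights to get an exactly balanced limit is a standard device; see for instance \citet[proof of Theorem~3]{mamun}. The closest antecedent of the margin step is due to \citet{jdst}, who treat linear predictors by comparing $w$, through convexity, with $\lambda\|w\|\baru$; see also \citet{jt21} for bounds on the component of $w$ orthogonal to $\baru$. We compare with $\lambda\ip{w}{\baru}\baru$ instead. This point is \emph{linear} in $w$, which is what lets the comparison pass through a network of any depth as the derivative of a quadratic form in $W_1$. That observation, inequality~\eqref{eq:key} for the risk, and the resulting organization are the contributions of this paper.

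\subsection{Notation, setting, and assumptions}\label{sec:notation}

The setting is that of \citet{jt19}. The examples are $(x_i,y_i)\in\R^d\times\{-1,+1\}$ for $1\le i\le n$, with $\|x_i\|\le1$, and we write $z_i:=y_ix_i$. Separability means that $\gamma:=\max_{\|u\|=1}\min_i\ip{u}{z_i}$ is positive, and $\baru$ is the maximizer. Thus
\begin{equation}\label{eq:margin}
\min_i\ip{\baru}{z_i}=\gamma,\qquad\text{and}\qquad \min_i\ip{w}{z_i}\le\gamma\|w\|\quad\text{for all }w\in\R^d.
\end{equation}

The weights are $W=(W_L,\dots,W_1)$, with $W_k\in\R^{d_k\times d_{k-1}}$, $d_0=d$ and $d_L=1$, and their norm is given by $\|W\|^2:=\sum_k\|W_k\|_F^2$. We let $(u_k,v_k)$ be any top pair of singular vectors of $W_k$, meaning unit vectors with $u_k^\top W_kv_k=\|W_k\|_2$. The network computes the linear predictor $\wnn:=(W_L\cdots W_1)^\top$. The risks of a predictor and of a network are
\[
\cL(w):=\frac1n\sum_{i=1}^n\ell(\ip{w}{z_i})\qquad\text{and}\qquad\cR(W):=\cL(\wnn).
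\]
By the chain rule, with empty products read as identities,
\begin{equation}\label{eq:grad}
\frac{\partial\cR}{\partial W_k}=(W_L\cdots W_{k+1})^\top\,\nL(\wnn)^\top\,(W_{k-1}\cdots W_1)^\top.
\end{equation}

\begin{assumption}\label{ass:loss}
The loss $\ell$ is continuously differentiable with $\ell'<0$, and it tends to $\infty$ at $-\infty$ and to $0$ at $+\infty$.
\end{assumption}

Convexity is not assumed. The main examples are $\lexp(x)=e^{-x}$ and $\llog(x)=\ln(1+e^{-x})$.

\emph{Gradient flow} is any solution of $\dot W=-\nR(W)$ on $[0,\infty)$. \emph{Gradient descent} is the sequence $W(t+1)=W(t)-\eta_t\nR(W(t))$ for $t=0,1,\dots$. The argument $t$ is usually omitted, and both methods start as follows.

\begin{assumption}\label{ass:init}
$\nR(W(0))\ne0$ and $\cR(W(0))\le\ell(0)$.
\end{assumption}

\section{Results for gradient flow}\label{sec:gf}

This section states the results and explains the ideas. The full proofs are in Appendix~\ref{app:gf}, and they need nothing beyond \eqref{eq:margin} and \eqref{eq:grad}.

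\subsection{Risk convergence and alignment}

The first theorem holds for every loss allowed by Assumption~\ref{ass:loss}.

\begin{theorem}[\citealp{jt19}]\label{thm:risk}
Under Assumptions~\ref{ass:loss} and~\ref{ass:init}, gradient flow satisfies the following as $t\to\infty$.
\begin{itemize}
\item $\cR(W)\to0$.
\item $\|\wnn\|\to\infty$, and $\|W_k\|_F\to\infty$ for $1\le k\le L$.
\item For $1\le k\le L$ and $1\le j<L$,
\[
\left\|\frac{W_k}{\|W_k\|_F}-u_kv_k^\top\right\|_F\to0,\qquad
|\ip{v_{j+1}}{u_j}|\to1,\qquad
\left|\left\langle\frac{\wnn}{\prod_{i=1}^L\|W_i\|_F},v_1\right\rangle\right|\to1.
\]
\end{itemize}
\end{theorem}

The dynamics enter only through the next lemma, whose proof makes no use of the network structure.

\begin{lemma}\label{lem:flow}
Under Assumptions~\ref{ass:loss} and~\ref{ass:init}, gradient flow has three properties.
\begin{itemize}
\item[(a)] $\cR(W(t))$ is nonincreasing, and $\cR(W(1))<\ell(0)$.
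\item[(b)] $\liminf_{t\to\infty}\|W\|\,\|\nR(W)\|=0$.
\item[(c)] If $F$ is a quadratic form in the weights and $\ip{\nabla F(W)}{\nR(W)}\ge0$ for all large $t$, then $F(W(t))$ is bounded above.
\end{itemize}
\end{lemma}

To obtain risk convergence, note that (a) keeps $\wnn$ away from $0$. The gradient of the first layer then converts (b) into $\liminf\|\nL(\wnn)\|=0$, which on separable data sends all margins to infinity. Consequently $\|W\|\to\infty$, and so (c) says that $F\le0$ at every limit point of $W/\|W\|$. Applied to the conserved forms, this makes every limit point exactly balanced, and hence exactly aligned.

\subsection{Convergence to the maximum margin solution}

The next statement strengthens the margin theorem of \citet{jt19} by dropping both of its extra conditions on the data.

\begin{theorem}\label{thm:margin}
Under Assumption~\ref{ass:init}, for $\ell\in\{\lexp,\llog\}$ and every separable data set, gradient flow satisfies
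\[
|\ip{v_1}{\baru}|\to1\qquad\text{and}\qquad\frac{\wnn}{\prod_{k=1}^L\|W_k\|_F}\to\baru.
\]
\end{theorem}

It follows that the normalized layers asymptotically solve a joint margin problem.

\begin{corollary}\label{cor:margin}
In the setting of Theorem~\ref{thm:margin},
\[
\min_i\ \frac{W_L}{\|W_L\|_F}\cdots\frac{W_1}{\|W_1\|_F}z_i
\ \longrightarrow\
\max_{\|A_L\|_F=\dots=\|A_1\|_F=1}\ \min_i\ A_L\cdots A_1z_i,
\]
where $A_k$ ranges over matrices of the same shape as $W_k$.
\end{corollary}

One further lemma is needed, and it concerns linear predictors only. It says that projecting a good predictor onto $\baru$ and then stretching it slightly cannot increase its risk.

\begin{lemma}\label{lem:compare}
Let $\ell\in\{\lexp,\llog\}$ and $\lambda>1$. If $w\in\R^d$ satisfies $\min_i\ip{w}{z_i}\ge\ln(2n)/(\lambda-1)$, then $\ip{w}{\baru}>0$ and $\cL\bigl(\lambda\ip{w}{\baru}\baru\bigr)\le\cL(w)$.
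\end{lemma}

The reason is that projection does not lower the smallest margin, while stretching gains more than the factor $n$ that separates the largest loss from the average loss. By convexity of $\cL$, the lemma yields exactly the hypothesis of Lemma~\ref{lem:flow}(c) for $\|W_1\|_F^2-\lambda\|W_1\baru\|^2$, and letting $\lambda\downarrow1$ proves Theorem~\ref{thm:margin}.

\section{Results for gradient descent}\label{sec:gd}

We use the smoothness and step size conditions of \citet{jt19}. The proofs for this section are in Appendix~\ref{app:gd}.

\begin{assumption}\label{ass:smooth}
The derivative $\ell'$ is $\beta$-Lipschitz and satisfies $|\ell'|\le G$.
\end{assumption}

The logistic loss qualifies. Put $B(R):=\{W:\max_k\|W_k\|_F\le R\}$ and $\beta(R):=2L^2R^{2L-2}(\beta+G)$.

\begin{assumption}\label{ass:step}
There are radii $R_t$ with $W(t)\in B(R_t-1)$ and $\eta_t=\min\{1/\beta(R_t),1\}$, and $R_{t+1}=R_t$ whenever $W(t+1)\in B(R_t-1)$.
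\end{assumption}

\begin{theorem}[\citealp{jt19}]\label{thm:gdrisk}
Under Assumptions~\ref{ass:loss}, \ref{ass:init}, \ref{ass:smooth} and~\ref{ass:step}, all conclusions of Theorem~\ref{thm:risk} hold for gradient descent.
\end{theorem}

\begin{theorem}\label{thm:gdmargin}
Under Assumptions~\ref{ass:init} and~\ref{ass:step}, for $\llog$ and every separable data set, the conclusions of Theorem~\ref{thm:margin} and Corollary~\ref{cor:margin} hold for gradient descent.
\end{theorem}

No part of the network analysis has to be redone. Both theorems follow from the discrete version of Lemma~\ref{lem:flow}.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{ass:loss}, \ref{ass:init}, \ref{ass:smooth} and~\ref{ass:step}, gradient descent has properties (a), (b) and (c) of Lemma~\ref{lem:flow}.
\end{lemma}

The step sizes ensure the usual descent inequality, which gives (a). Property (b) follows as before, with $\sum_{s<t}\eta_s$ in the role of time. In (c), each step contributes an extra term $\eta_t^2F(\nR(W(t)))$, and these terms are summable.

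\section{Summary and future directions}\label{sec:future}

Risk convergence, alignment and margin maximization for deep linear networks all follow from three general properties of gradient methods and two quadratic forms. Two questions remain natural.

\paragraph{Rates and step sizes.} Compactness gives no rates; in particular, we do not reprove the finite-time alignment estimates that \citet{jt19} use as lemmas. On the other hand, Lemma~\ref{lem:descent} needs only bounded step sizes with a divergent sum that obey the descent inequality~\eqref{eq:descent}. Can the same forms be controlled for larger steps, when the risk is not monotone?

\paragraph{Other losses.} The proof of Theorem~\ref{thm:margin} works for any convex loss satisfying Assumption~\ref{ass:loss} such that $\ell(\lambda x)/\ell(x)\to0$ as $x\to\infty$ for every $\lambda>1$; only the threshold in Lemma~\ref{lem:compare} changes. This is the tail condition of \citet{rosset}. For heavier tails, linear predictors can converge to other directions \citep{jdst}, and it would be interesting to find a similarly short argument that identifies the limit for deep networks.

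\appendix

\section{Omitted proofs from Section~\ref{sec:gf}}\label{app:gf}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
We have $\frac{d}{dt}\cR(W)=-\|\nR(W)\|^2$, which is negative at $t=0$. This gives (a), and also $\int_0^\infty\|\nR(W)\|^2\,dt\le\ell(0)$. By Cauchy--Schwarz, $\|W(t)-W(0)\|^2\le t\,\ell(0)$. If (b) failed, then $\|\nR(W)\|^2\ge c/t$ for some $c>0$ and all large $t$, which is not integrable. Finally, (c) holds because $\frac{d}{dt}F(W)=-\ip{\nabla F(W)}{\nR(W)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\emph{Risk.} By \eqref{eq:grad}, $\partial\cR/\partial W_1$ is the outer product of $(W_L\cdots W_2)^\top$ and $\nL(\wnn)$. Since $\|\wnn\|\le\|W_1\|_F\|W_L\cdots W_2\|$,
\begin{equation}\label{eq:key}
\|\wnn\|\,\|\nL(\wnn)\|\le\|W_1\|_F\left\|\frac{\partial\cR}{\partial W_1}\right\|_F\le\|W\|\,\|\nR(W)\|.
\end{equation}
By (a) and the continuity of $\cL$ at $0$, the norm $\|\wnn\|$ is bounded away from $0$ for $t\ge1$. So by (b), $\nL(\wnn)\to0$ along some sequence of times tending to infinity. Along that sequence, by \eqref{eq:margin},
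\[
\frac\gamma n\sum_{i=1}^n\bigl|\ell'(\ip{\wnn}{z_i})\bigr|\le-\ip{\nL(\wnn)}{\baru}\to0.
\]
Each margin $\ip{\wnn}{z_i}$ is bounded below, because its loss is at most $n\ell(0)$, and $|\ell'|$ has a positive minimum on every compact interval. Hence all margins tend to $\infty$ along the sequence, and the risk tends to $0$ along it. By (a), $\cR(W)\to0$ as $t\to\infty$. In particular $\min_i\ip{\wnn}{z_i}$, $\|\wnn\|$ and $\|W\|$ all tend to $\infty$.

\emph{Alignment.} Every sequence of times tending to infinity has a subsequence along which
\begin{equation}\label{eq:subseq}
\sqrt L\,\frac{W}{\|W\|}\to A=(A_L,\dots,A_1),\qquad u_k\to a_k,\qquad v_k\to b_k\qquad(1\le k\le L),
\end{equation}
so it suffices to prove the remaining claims along such a subsequence. Since $\|W\|\to\infty$, every quadratic form $F$ satisfying the hypothesis of (c) has $F(A)\le0$.

For $k<L$ and $x\in\R^{d_k}$, take $F(W)=\|W_k^\top x\|^2-\|W_{k+1}x\|^2$. By \eqref{eq:grad},
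\[
\ip{\nabla F(W)}{\nR(W)}=2x^\top\left(\frac{\partial\cR}{\partial W_k}W_k^\top-W_{k+1}^\top\frac{\partial\cR}{\partial W_{k+1}}\right)x=0.
\]
Both $F$ and $-F$ therefore qualify, and $F(A)=0$. As $x$ is arbitrary,
\begin{equation}\label{eq:balance}
A_kA_k^\top=A_{k+1}^\top A_{k+1}.
\end{equation}
Taking traces and ranks shows that the $A_k$ have a common Frobenius norm and a common rank. The norm is $1$ because $\|A\|^2=L$, and the rank is $1$ because $A_L$ is a nonzero row. It follows that $\|W_k\|_F\to\infty$ and $W_k/\|W_k\|_F\to A_k$.

Passing to the limit in $u_k^\top W_kv_k=\|W_k\|_2$ gives $a_k^\top A_kb_k=\|A_k\|_2=1$, and so $\|A_k-a_kb_k^\top\|_F^2=1-2+1=0$. Now \eqref{eq:balance} reads $a_ka_k^\top=b_{k+1}b_{k+1}^\top$, that is, $b_{k+1}=\pm a_k$. As $a_L=\pm1$, this gives $A_L\cdots A_1=\pm b_1^\top$. These are the three limits in the last bullet.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
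Let $m:=\min_i\ip{w}{z_i}>0$. For $s>0$, \eqref{eq:margin} gives
\[
\gamma+sm\le\min_i\ip{\baru+sw}{z_i}\le\gamma\|\baru+sw\|.
\]
Subtracting $\gamma$, dividing by $s$ and letting $s\downarrow0$ yields $m\le\gamma\ip{w}{\baru}$. So $\ip{w}{\baru}>0$, and every margin of $\lambda\ip{w}{\baru}\baru$ is at least $\lambda m$. Both losses satisfy $e^{-x}/2\le\ell(x)\le e^{-x}$ for $x\ge0$, and $(\lambda-1)m\ge\ln(2n)$, whence
\[
\cL\bigl(\lambda\ip{w}{\baru}\baru\bigr)\le e^{-\lambda m}\le\frac{e^{-m}}{2n}\le\frac{\ell(m)}n\le\cL(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Fix $\lambda>1$ and take $F(W)=\|W_1\|_F^2-\lambda\|W_1\baru\|^2$, whose gradient in $W_1$ is $2W_1(I-\lambda\baru\baru^\top)$. Write $w=\wnn$. By \eqref{eq:grad} and the convexity of $\cL$,
\[
\tfrac12\ip{\nabla F(W)}{\nR(W)}
=\bigl\langle w-\lambda\ip{w}{\baru}\baru,\ \nL(w)\bigr\rangle
\ge\cL(w)-\cL\bigl(\lambda\ip{w}{\baru}\baru\bigr).
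\]
Since $\min_i\ip{w}{z_i}\to\infty$, Lemma~\ref{lem:compare} makes the right side nonnegative for all large $t$, and (c) applies. Along any subsequence as in \eqref{eq:subseq} we have $A_1=a_1b_1^\top$, and therefore
\[
0\ge F(A)=1-\lambda\ip{b_1}{\baru}^2.
\]
This holds for every $\lambda>1$, so $b_1=\pm\baru$. Hence $|\ip{v_1}{\baru}|\to1$, and $w/\prod_k\|W_k\|_F$ tends to $(A_L\cdots A_1)^\top=\pm\baru$. The sign is positive, because $\ip{w}{\baru}>0$ for large $t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Feasible matrices satisfy $\|A_L\cdots A_1\|\le1$, so the maximum is at most $\gamma$ by \eqref{eq:margin}. The left side is the value of a feasible point, and it tends to $\gamma$ by Theorem~\ref{thm:margin}. So the maximum equals $\gamma$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:gd}}\label{app:gd}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
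Write $g_t:=\nR(W(t))$ and $\tau_t:=\sum_{s<t}\eta_s$.

(a) Fix $t$, and let $R:=R_t\ge1$ and $\Delta:=-\eta_tg_t$. By \eqref{eq:grad}, each layer of $\Delta$ has Frobenius norm at most $GR^{L-1}/\beta(R)\le1$, so $W(t)+s\Delta\in B(R)$ for $s\in[0,1]$. Let $f(s)$ be the margin of this network on one example. The product rule gives $|f'|\le LR^{L-1}\|\Delta\|$ and $|f''|\le L^2R^{L-2}\|\Delta\|^2$. So $(\ell\circ f)'=\ell'(f)f'$ is Lipschitz on $[0,1]$, with constant at most $\beta\sup|f'|^2+G\sup|f''|\le\beta(R)\|\Delta\|^2$. Integrating, averaging over the examples, and using $\eta_t\beta(R)\le1$,
\begin{equation}\label{eq:descent}
\cR(W(t+1))\le\cR(W(t))+\ip{g_t}{\Delta}+\frac{\beta(R)}2\|\Delta\|^2\le\cR(W(t))-\frac{\eta_t}2\|g_t\|^2.
\end{equation}
As $g_0\ne0$, this gives (a). It also gives $\sum_t\eta_t\|g_t\|^2\le2\ell(0)$.

(b) By Cauchy--Schwarz, $\|W(t)-W(0)\|^2\le2\ell(0)\tau_t$. We first check that $\tau_t\to\infty$. Otherwise all iterates lie in some $B(M)$. By Assumption~\ref{ass:step}, the radius $R_t$ never changes again once it is at least $M+1$, so the radii are bounded. Then the step sizes are bounded away from $0$, a contradiction. Now if (b) failed, we would have $\|g_t\|^2\ge c/(1+\tau_t)$ for some $c>0$ and all large $t$. This contradicts $\sum_t\eta_t\|g_t\|^2<\infty$, because
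\[
\sum_{t\ge0}\frac{\eta_t}{1+\tau_t}\ge\int_0^\infty\frac{d\tau}{1+\tau}=\infty.
\]

(c) Since $F$ is a quadratic form,
\[
F(W(t+1))=F(W(t))-\eta_t\ip{\nabla F(W(t))}{g_t}+\eta_t^2F(g_t).
\]
The middle term is nonpositive for large $t$. The last term is summable, since $\eta_t\le1$ gives $\eta_t^2|F(g_t)|\le C\eta_t\|g_t\|^2$ for a constant $C$ depending only on $F$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:gdrisk} and~\ref{thm:gdmargin}]
The proofs of Theorem~\ref{thm:risk}, Theorem~\ref{thm:margin} and Corollary~\ref{cor:margin} use the trajectory only through (a), (b) and (c). By Lemma~\ref{lem:descent}, they apply word for word with $t$ ranging over the nonnegative integers.
\end{proof}

\end{document}
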